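# The Precision and Cost of Implicit Differentiation through Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation computes the Jacobian of an optimization problem's solution from the output of any solver. For smooth optimality conditions, the Jacobian error is at most proportional to the solver error. For nonsmooth conditions, known guarantees depend on the distance to the nearest kink, which can be arbitrarily small. We prove a guarantee that depends on no such margin, no eigenvalue gap and no dimension. It covers semidefinite and second-order cone constraints, nuclear norm penalties and convex activation functions. A solver error $\varepsilon$ causes a root-mean-square Jacobian error of order at most $\varepsilon^{c/(1+K)}$, where $K$ measures the conditioning of the linear system, and this exponent is optimal up to a constant factor. We then determine the cost of differentiation. For a quadratic cone program with condition number $\kappa$, a $\delta$-accurate Jacobian takes $\Theta(\kappa\log(1/\delta))$ matrix-vector products for small $\delta$, although $O(\sqrt\kappa\log(1/\delta))$ suffice for the solution. The lower bound holds for all randomized algorithms, and implicit differentiation on top of an accelerated solver attains it.

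## 1 Introduction

Optimization layers and bi-level problems require the Jacobian of a solution $x^\star(\theta)$. Blondel et al. [1] made this computation modular. The user supplies an optimality mapping $F$, any solver supplies an approximate root $\hat x$, and the equation $F=0$ is linearized at $\hat x$ by autodiff. Their Theorem 1 bounds the resulting error by a multiple of $\|\hat x-x^\star(\theta)\|$, provided that the Jacobian of $F$ is Lipschitz. Projections and proximity operators violate this assumption, and so do the cone programs behind differentiable convex layers [2].

At exact solutions, the nonsmooth calculus is justified by conservative Jacobians [3]. At approximate solutions, rates are known after the support has been identified [4], and for piecewise smooth contractions [5, 6]. The closest result, by Grazzi, Pontil and Salzo [6], has a constant inversely proportional to the radius within which no new smooth piece becomes active. These results do not say how accurately a problem must be solved before it can be differentiated. Semidefinite constraints raise a further difficulty: the curvature of the projection is unbounded, and the eigenvalues of a large matrix can occupy many scales at once.

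This paper makes the following contributions.

- We prove a **dimension-free Jacobian precision guarantee** for mappings built from smooth maps, convex functions and matrix absolute values (Theorem 1). It holds for every solver and needs neither contraction nor strict complementarity.
- We show that its exponent has the **optimal order** (Theorem 2).
- We find the **matrix-vector complexity** of differentiating quadratic cone programs (Theorem 3). It exceeds that of solving them by a factor $\sqrt\kappa$.

The main tool is a new inequality for Taylor remainders of the matrix absolute value (Proposition 1).

**Notation.** We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\partial_i$ for the Jacobian in the $i$-th argument. The letters $c,C$ denote positive absolute constants. The symbol $\lesssim$ hides a factor $C$. The symbols $\lesssim_M$ and $O_M$ hide a factor $CM^C$.

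## 2 Nonsmooth optimality mappings

### 2.1 General principles

**Gates.** We allow two kinds of nonsmooth operation, each with a derivative rule $D$.

- A *convex gate* is a convex 1-Lipschitz function $\mathbb R^p\to\mathbb R$. Any subgradient is an admissible $D$.
- A *spectral gate* is the map $X\mapsto|X|=(X^2)^{1/2}$ on real symmetric matrices of any size. In an eigenbasis of $X$, with eigenvalues $a_j$, its rule is
$$D[\Delta]_{jk}=\frac{a_j+a_k}{|a_j|+|a_k|}\,\Delta_{jk},\qquad 0/0:=0 .$$

**Differentiating a root.** Let $\Phi$ apply one gate to each block of its input. We consider mappings
$$F(x,\theta)=E(x,\theta)+U\,\Phi(G(x,\theta))\in\mathbb R^d,\qquad x\in\mathbb R^d, \tag{1}$$
with $E,G$ smooth and $U$ linear. Autodiff produces the matrices
$$A=-(\partial_1E+UD\,\partial_1G),\qquad B=\partial_2E+UD\,\partial_2G .$$

**Nested gates.** If gates feed other gates, we append their outputs to $x$ and their defining equations to $F$, as in Griewank's abs-normal form [7]. The enlarged mapping has the form (1). Eliminating the new variables from its linear system gives back the original system.

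### 2.2 Examples

| Operator | Expression through gates |
|---|---|
| ReLU, projection on the orthant | $(y+\lvert y\rvert)/2$ |
| Soft thresholding | $y+(\lvert y-\lambda\rvert-\lvert y+\lambda\rvert)/2$ |
| Projection on the simplex | $(y-t)_+$ with $t=\max_{S\ne\emptyset}(\sum_{j\in S}y_j-1)/\lvert S\rvert$ |
| Projection on the semidefinite cone | $(Y+\lvert Y\rvert)/2$ |
| Singular value thresholding of $Z$ | soft thresholding of the symmetric dilation of $Z$ |

**Second-order cones.** Take traceless, anticommuting, real symmetric $n\times n$ matrices $\gamma_j$ with $\gamma_j^2=I$. The map $(y_0,w)\mapsto(y_0I+\sum_jw_j\gamma_j)/\sqrt n$ is an isometry, and the image of $(y_0,w)$ has eigenvalues $(y_0\pm\|w\|)/\sqrt n$. Its range is closed under $|\cdot|$. So projection on a second-order cone takes one spectral gate, with the isometry absorbed into $G$ and $U$.

**Projected gradient fixed point.** Call $\mathcal K$ a *standard cone* if it is a product of lines, half-lines, second-order cones and semidefinite cones. Consider minimizing $f(\cdot,\theta)$ over $\mathcal K$, where $H=\nabla_1^2f$ satisfies $I\preceq H\preceq\kappa I$. Take
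$$F(x,\theta)=\operatorname{proj}_{\mathcal K}\big(x-\eta\nabla_1f(x,\theta)\big)-x,\qquad\eta=\kappa^{-1/2}. \tag{2}$$
This is (1) with $G=x-\eta\nabla_1f$, $E=G/2-x$ and $U=I/2$. Unconstrained coordinates use the identity as their gate.

The matrix $W=(I-\eta H)(I+\eta H)^{-1}$ has operator norm at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $A=\frac12(I-DW)(I+\eta H)$. Therefore, at every point,
$$\|A^{-1}\|_{\rm op}\le\sqrt\kappa+1,\qquad \|\partial_1G\,A^{-1}U\|_{\rm op}=\|W(I-DW)^{-1}\|_{\rm op}\le\tfrac12(\sqrt\kappa-1). \tag{3}$$

**Proximal gradient fixed point.** For $\ell_1$ and nuclear norm penalties, the same computation applies with the contraction $I+D_1-D_2$ in place of $D$. Here $D_1,D_2$ are the rules of the two gates in soft thresholding. The last bound in (3) doubles.

**Current limitations.** We assume that $A$ is invertible, and we do not treat exponential or power cones. The guarantees hold on average over $\theta$. Some averaging is necessary, because next to a kink an arbitrarily small solver error can select the wrong piece.

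## 3 Jacobian precision guarantees

We take $\theta$ scalar. For a vector parameter, the results apply to each column of the Jacobian by Fubini's theorem.

**Definition 1.** The *Jacobian estimate* at $(x,\theta)$ is $J(x,\theta)=A^{-1}B$. The *gain* is $\|\partial_1G\,A^{-1}U\|_{\rm op}$.

The gain measures how strongly a perturbation of the gate outputs returns to the gate inputs.

**Theorem 1.** *Let $F$ have the form (1), and let $M\ge1$ and $0<\varepsilon\le1$. Let $x^\star:[-2,2]\to\mathbb R^d$ be $M$-Lipschitz with $F(x^\star(\theta),\theta)=0$. Put $\mathcal T=\{(x,\theta):|\theta|\le2,\ \|x-x^\star(\theta)\|\le\varepsilon\}$ and assume:*

- *$\|U\|_{\rm op}\le M$, and on a convex set containing $\mathcal T$ the Jacobians $\partial E,\partial G$ are bounded by $M$ and $M$-Lipschitz in operator norm;*
- *on $\mathcal T$, for every admissible $D$, we have $\|A^{-1}\|_{\rm op}\le M$ and the gain is at most $K$.*

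*Then, for $\theta$ uniform on $[-1,1]$,*
$$\Big(\mathbb E_\theta\sup_{\|\hat x-x^\star(\theta)\|\le\varepsilon}\|J(\hat x,\theta)-\partial x^\star(\theta)\|^2\Big)^{1/2}\le CM^C\,\varepsilon^{\,c/(1+K)} .$$
*The supremum also runs over admissible $D$. The constants do not depend on $d$ or on the number and sizes of the gates.*

The supremum is inside the expectation, so the solver may err adversarially at each $\theta$. By (3), the exponent for strongly convex semidefinite programs is at least $c/\sqrt\kappa$, for matrices of any size and rank.

For Jacobian error $\delta$, it thus suffices to solve to $O((1+K)\log(2M/\delta))$ digits. The factor $K$ cannot be removed.

**Theorem 2.** *For every $K\ge1$ and $0<\varepsilon\le1$ there is a piecewise affine $F$, in dimension $O(\log(2/\varepsilon))$, that satisfies the assumptions of Theorem 1 with $M=K+1$ and has, for almost every $\theta$,*
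$$\sup_{\|\hat x-x^\star(\theta)\|\le\varepsilon}\|J(\hat x,\theta)-\partial x^\star(\theta)\|\ge\tfrac18\,\varepsilon^{2/K}.$$

Both theorems are proved in Appendix B. The proof of Theorem 1 uses the following property of the gates.

**Definition 2.** Let $\Psi$ be a Hilbert-valued map with a derivative rule. Write $R(a,b)=\Psi(b)-\Psi(a)-D(b-a)$, with $D$ admissible at $a$. We call $\Psi$ *$C_0$-coherent* if, for all $a$ and $D$ and all finite families of points $b_l$ and reals $c_l$,
$$\Big\|\sum_lc_lR(a,b_l)\Big\|\le C_0\Big\|\sum_l|c_l|R(a,b_l)\Big\| .$$

In words, remainders at a common base point cannot cancel. Convex gates are 1-coherent, since their remainders are nonnegative. This argument fails for spectral gates, because $|\cdot|$ is not operator convex. We obtain coherence by adding outputs that appear only in the analysis.

**Proposition 1.** *For $r>0$ let $f_r(a)=r^2a^2/(r-ia)^3$. The map*
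$$\Psi(X)=\big(|X|,\ (f_r(X))_{r>0}\big),$$
*whose second component has squared norm $\int_0^\infty\|f_r(X)\|^2\,dr/r$, is 2-Lipschitz. With the Fréchet derivative as the rule for each $f_r$, it satisfies $\|D\|_{\rm op}\le2$ and is $C_0$-coherent for an absolute constant $C_0\ge1$.*

Coherence implies that the chain rule holds for derivatives of order $1+\sigma$ up to a relative error $O(\sigma)$. The equation $F=0$ absorbs this error when $\sigma$ is a small multiple of $1/(1+K)$.

This way of gaining regularity is in the spirit of Meyers [8]. The use of convexity under a fractional derivative comes from Córdoba and Córdoba [9]. For scalar functions, Bourdaud and Meyer [10] proved that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$; see also [11]. Boundedness alone would not suffice here, because we need an error that vanishes with $\sigma$.

## 4 The cost of a Jacobian

Consider, over a standard cone of any dimension,
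$$x^\star(\theta)=\operatorname*{argmin}_{x\in\mathcal K}\ \tfrac12\langle x,Hx\rangle-\langle g_0+\theta g_1,x\rangle,\qquad I\preceq H\preceq\kappa I,\quad\|g_0\|,\|g_1\|\le1 . \tag{4}$$
An algorithm receives $\mathcal K,g_0,g_1$ and a uniformly random $\theta\in[-1,1]$. It accesses $H$ through products $v\mapsto Hv$. It may be randomized, and all other computation is free. Let $N(\kappa,\delta)$ be the least number of products with which some algorithm guarantees $\mathbb E\|\hat J-\partial x^\star(\theta)\|^2\le\delta^2$ on every instance.

**Theorem 3.** *For $\kappa\ge C$ and $0<\delta\le\kappa^{-2}$,*
$$c\,\kappa\log(1/\delta)\le N(\kappa,\delta)\le C\,\kappa\log(1/\delta).$$
*The upper bound is attained by accelerated projected gradient followed by implicit differentiation of (2). The lower bound already holds when the only constraints are sign constraints on some coordinates.*

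In the same range, $O(\sqrt\kappa\log(1/\delta))$ products compute $x^\star(\theta)$ to accuracy $\delta$ [12]. Without constraints, the same number computes the Jacobian. Constraints therefore make differentiation more expensive than optimization, for unrolling, finite differences and every other method in this model. The statement concerns the Jacobian at $\theta$ itself, not a smoothed surrogate, and the hard instances have large dimension.

The proof, in Appendix C, shows that a $\delta$-accurate Jacobian reveals the solution of a linear system to accuracy $\delta^{c\sqrt\kappa}$. It then applies the lower bound for linear systems of Dereziński, Epperly and Meyer [13], in the form given by Shamir [14]. The construction uses iterated tent maps, familiar from depth separations [15], and the classical equivalence between complementarity problems and absolute value equations [16].

## 5 Conclusion

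The separation between solver and optimality mapping remains quantitatively valid for nonsmooth problems, including semidefinite programs. In the worst case, each digit of the Jacobian costs a number of digits of the solution proportional to the gain. For quadratic cone programs this makes differentiation $\sqrt\kappa$ times as expensive as solving, and implicit differentiation is optimal up to a constant factor.

# Appendix

## A Coherence of the spectral gate

**Proof of Proposition 1.** Integrals run over $(0,\infty)$ unless stated otherwise. We repeatedly use the following fact about Hermitian matrices:
$$-P\preceq Q\preceq P\quad\Longrightarrow\quad\|Q\|\le\|P\|. \tag{5}$$
It follows from $\operatorname{tr}((P-Q)(P+Q))\ge0$.

**Step 1: Lipschitz bounds.** We have $|f_r'(a)|\le2r^2|a|(r^2+a^2)^{-3/2}$, so $\int|f_r'(a)|^2dr/r\le1$. Hence $\Psi$ is 2-Lipschitz on scalars. If $X,Y$ have eigenpairs $(a_j,e_j)$ and $(b_k,e_k')$, then
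$$\|\Psi(Y)-\Psi(X)\|^2=\sum_{j,k}\|\Psi(b_k)-\Psi(a_j)\|^2\langle e_j,e'_k\rangle^2\le4\|Y-X\|^2 .$$
By the Daleckii–Krein formula, $D$ multiplies entries by divided differences of $\Psi$. So $\|D\|_{\rm op}\le2$.

Now fix $X=\operatorname{diag}(a_j)$, matrices $Y_l=X+\Delta_l$ and reals $c_l$. Let $R_0(Y)$ and $R_r(Y)$ be the remainders of $|\cdot|$ and $f_r$ at $X$. Put $\mathcal N=\|\sum_l|c_l|R(X,Y_l)\|$. We must show that $\|\sum_lc_lR(X,Y_l)\|\lesssim\mathcal N$.

**Step 2: a positive quantity controlled by $\mathcal N$.** The functions $\psi_r=f_r/r$ satisfy
$$\int|\psi_r(a)|^2dr=\frac\pi{16}|a|,\qquad\int|\psi_r(a)|^2\frac{dr}r\le\frac14 .$$
Define
$$T(Y)=\int(\psi_r(Y)-\psi_r(X))^*(\psi_r(Y)-\psi_r(X))\,dr\succeq0.$$
Expand the remainder of the product $\psi_r^*\psi_r$ and integrate in $r$. This gives
$$\frac\pi{16}R_0(Y)=T(Y)+\int\big(\psi_r(X)^*R_r(Y)+R_r(Y)^*\psi_r(X)\big)\frac{dr}r . \tag{6}$$
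The identity also holds for singular $X$, because $(|\psi_r|^2)'(0)=0$ matches the convention $0/0=0$.

By entrywise Cauchy–Schwarz, the last integral is a real-linear map of $(R_r)_r$ with norm at most 1. Multiplying (6) by $|c_l|$ and summing shows that $T=\sum_l|c_l|T(Y_l)$ satisfies $\|T\|\lesssim\mathcal N$. By (5), also $\|\sum_lc_lT(Y_l)\|\lesssim\mathcal N$. Using (6) again with the weights $c_l$, we see that it remains to prove
$$\int\Big\|\sum_lc_lR_r(Y_l)\Big\|^2\frac{dr}r\lesssim\mathcal N^2 . \tag{7}$$

**Step 3: passing to resolvents.** For a function $\varphi$ of a real variable $b$, put
$$\mu[\varphi]=\sum_l|c_l|\,\Delta_l\varphi(Y_l)\Delta_l,\qquad\nu[\varphi]=\sum_lc_l\,\Delta_l\varphi(Y_l)\Delta_l .$$
If $|\varphi|\le\varphi_0$, then
$$\pm\nu[\operatorname{Re}\varphi]\preceq\mu[\varphi_0],\qquad\pm\nu[\operatorname{Im}\varphi]\preceq\mu[\varphi_0]. \tag{8}$$
Let $u_r(a)=r/(r-ia)$, so that $\psi_r=-\frac r2\partial_r^2(ru_r)$. Define the positive semidefinite matrices
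$$\Gamma_r=u_r(X)^*\,\mu[(r^2+b^2)^{-1}]\,u_r(X),\qquad\Gamma=\int\Gamma_r\,dr .$$

Fix a vector $v$ and let $\phi(r)=(u_r(Y)-u_r(X))v$. Then $r\phi\to0$ at $0$ and $(r\phi)'\to0$ at infinity. Hence
$$\phi(r)=\frac1r\int_0^r(s\phi)'\,ds,\qquad(r\phi)'=2\int_r^\infty(\psi_s(Y)-\psi_s(X))v\,\frac{ds}s .$$
Hardy's averaging operator and its adjoint have norm 2 on $L^2(dr)$, so $\int\|\phi\|^2dr\le64\,v^*T(Y)v$. The resolvent identity gives $u_r(Y_l)-u_r(X)=i(r-iY_l)^{-1}\Delta_lu_r(X)$. Summing over $l$, we obtain $\Gamma\preceq64T$, and so $\|\Gamma\|\lesssim\mathcal N$.

**Step 4: the scales are square summable.** We claim that
$$\int\|s\Gamma_s\|^2\frac{ds}s\le8\|\Gamma\|^2\lesssim\mathcal N^2. \tag{9}$$
For $s\le r\le2s$ we have $\Gamma_r\succeq\frac14w^*\Gamma_sw$, where $w$ is diagonal with $w_j=(1-ia_j/s)/(1-ia_j/r)$. These numbers satisfy $|w_j|\ge1$ and $|\arg w_j|\le\arctan(8^{-1/2})<\pi/6$. Thus
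$$\operatorname{tr}(\Gamma_s\Gamma_r)\ge\frac14\sum_{j,k}|(\Gamma_s)_{jk}|^2\operatorname{Re}(w_j\bar w_k)\ge\frac18\|\Gamma_s\|^2 .$$
In $\|\Gamma\|^2=\iint\operatorname{tr}(\Gamma_s\Gamma_r)\,dr\,ds$ the integrand is nonnegative. Restricting to $s\le r\le2s$ proves (9).

**Step 5: truncating each entry at its own scale.** Let $m_{jk}=\max(|a_j|,|a_k|)$ and $\zeta(r)=\nu[(r-ib)^{-1}]$. We claim that
$$\sum_{m_{jk}>0}|\zeta_{jk}(m_{jk})|^2\lesssim\mathcal N^2. \tag{10}$$
Let $\Pi_s$ project onto the coordinates with $|a_j|\le s$. The numbers $\zeta_{jk}(m_{jk})$ are entries of the matrix $\int\Pi_s\nu[(s-ib)^{-2}]\Pi_s\,ds$. By (5) and (8), its norm is at most $2\|\Lambda\|$, where
$$\Lambda=\int\Pi_s\mu[(s^2+b^2)^{-1}]\Pi_s\,ds .$$
Both integrands are bounded near $s=0$, since $\Delta_l\Pi_s=Y_l\Pi_s$ for small $s$.

Compare $\Lambda$ with $\Lambda'=\int\Pi_s\Gamma_s\Pi_s\,ds$. The projections increase with $s$, so
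$$\|\Lambda'\|^2=2\iint_{r<s}\operatorname{tr}(\Pi_r\Gamma_r\Pi_r\Gamma_s)\,dr\,ds\le2\operatorname{tr}(\Lambda'\Gamma).$$
Hence $\|\Lambda'\|\le2\|\Gamma\|$. This is the standard $L^2$ argument for the dual Doob inequality; see [17].

For $s\ge m_{jk}$ we have $|(1+ia_j/s)(1-ia_k/s)-1|\le3m_{jk}/s$. Therefore
$$|(\Lambda-\Lambda')_{jk}|\le\int_{m_{jk}}^\infty\frac{3m_{jk}}s\,|s(\Gamma_s)_{jk}|\frac{ds}s .$$
Cauchy–Schwarz and (9) give $\|\Lambda-\Lambda'\|\lesssim\mathcal N$, which proves (10).

**Step 6: proof of (7).** The remainder of $ru_r$ at $X$, evaluated at $Y_l$, is $-u_r(X)\Delta_l(r-iY_l)^{-1}\Delta_lu_r(X)$. Put $p_{jk}(r)=u_r(a_j)u_r(a_k)$. Since $f_r=-\frac{r^2}2\partial_r^2(ru_r)$,
$$\Big(\sum_lc_lR_r(Y_l)\Big)_{jk}=\frac{r^2}2\,(p_{jk}\zeta_{jk})''(r). \tag{11}$$
Both $|r(r-ib)^{-2}|$ and $|r^2(r-ib)^{-3}|$ are at most $r/(r^2+b^2)$. Replacing a left factor $u_r(X)$ by its adjoint does not change a Frobenius norm. So (5), (8) and (9) give
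$$\sum_{j,k}\int\Big(|rp_{jk}\zeta_{jk}'|^2+|r^2p_{jk}\zeta_{jk}''|^2\Big)\frac{dr}r\lesssim\int\|r\Gamma_r\|^2\frac{dr}r\lesssim\mathcal N^2 . \tag{12}$$

Fix $j,k$ and drop them from the notation. From $r\partial_ru_r=u_r(1-u_r)$ and $|1-u_r(a)|\le\min(1,|a|/r)$, we get
$$|rp'|+|r^2p''|\lesssim\beta(r):=|p(r)|\min(1,m/r).$$
Thus (12) controls the terms $p\zeta''$ and $p'\zeta'$ in (11).

The remaining term $p''\zeta$ vanishes if $m=0$. If $m>0$, then $\beta(r)\le\min(r/m,m/r)$. For $s$ between $r$ and $m$ we also have
$$\beta(r)\le2\min(r/s,s/r)\,|p(s)|.$$
Indeed, $|p(r)/p(s)|\le\sqrt2\,r/s$ when $r\le s\le m$, and $|p(s)|\ge1/2$ when $s\ge m$. Writing $\zeta(r)=\zeta(m)+\int_m^r\zeta'$, we obtain
$$\beta(r)|\zeta(r)|\le\min\Big(\frac rm,\frac mr\Big)|\zeta(m)|+2\int\min\Big(\frac rs,\frac sr\Big)|s\,p(s)\zeta'(s)|\frac{ds}s .$$
Take the $L^2(dr/r)$ norm, using Young's convolution inequality for the second term. Then square and sum over $j,k$. By (10) and (12), this proves (7). ∎

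## B Jacobian precision proofs

**Proof of Theorem 1.** The gain is at most $M^3$, so we may assume $K\le M^3$. Replace each spectral gate by the map of Proposition 1, and let $U$ ignore the added outputs. This changes neither $F$, nor $J$, nor the gain. Coherence passes to direct sums with the same constant. So $\Phi$ is now 2-Lipschitz and $C_0$-coherent, with $\|D\|_{\rm op}\le2$.

Define the $2\pi$-periodic Lipschitz curves
$$\theta(t)=2\sin t,\quad x(t)=x^\star(\theta(t)),\quad w=(x,\theta),\quad y=G(w),\quad z=\Phi(y).$$
They satisfy $E(w)+Uz=0$ and are differentiable almost everywhere. Write $\|\cdot\|_2$ for the $L^2$ norm over a period. For a curve $v$, let $r_v(t,h)=v(t+h)-v(t)-hv'(t)$.

**Step 1: a two-point inequality.** Fix a point $t$ of differentiability, $h>0$, any $\hat y$, and any $\hat D$ admissible at $\hat y$. The remainders $R_\pm=R(\hat y,y(t\pm h))$ equal
$$R(\hat y,y(t))\pm h(z'-\hat Dy')+r_z(t,\pm h)-\hat Dr_y(t,\pm h).$$
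Coherence gives $\|R_+-R_-\|\le C_0\|R_++R_-\|$. Since $\|R(\hat y,y)\|\le4\|\hat y-y\|$, it follows that
$$h\|z'-\hat Dy'\|\lesssim\|\hat y-y\|+\sum_\pm\big(\|r_y(t,\pm h)\|+\|r_z(t,\pm h)\|\big). \tag{13}$$
Fix a measurable choice $D(t)$ of rule at $y(t)$. Taking $\hat y=y(t)$ and $h\to0$ shows that $z'=Dy'$ almost everywhere.

**Step 2: two fractional derivatives.** Set
$$\tau=\frac1{8C_0(1+K)},\qquad\sigma=\frac2\pi\arctan\tau\in\big[\tfrac\tau2,\tfrac12\big).$$
For a cutoff $L<\infty$, let $\omega(h)=\frac12\int_0^L\lambda^{1+\sigma}e^{-\lambda|h|}d\lambda$. This kernel is positive, bounded, and at most $|h|^{-2-\sigma}$. For a periodic Lipschitz curve $v$, define the bounded functions
$$\mathcal Ev(t)=\int_{\mathbb R}(v(t+h)-v(t))\,\omega(h)\,dh,\qquad\mathcal Ov(t)=\int_{\mathbb R}r_v(t,h)\operatorname{sign}(h)\,\omega(h)\,dh .$$
Both operators are Fourier multipliers that vanish at frequency $0$. Integrating first in $h$ shows that their moduli at frequency $\xi\ne0$ are, respectively,
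$$|\xi|^{1+\sigma}\int_0^{L/|\xi|}\frac{s^\sigma\,ds}{1+s^2}\qquad\text{and}\qquad|\xi|^{1+\sigma}\int_0^{L/|\xi|}\frac{s^{\sigma-1}\,ds}{1+s^2}. \tag{14}$$
Their ratio is a weighted mean of $s$ over $(0,L/|\xi|)$, so it increases with $L$. The complete integrals are $\pi/(2\cos\frac{\pi\sigma}2)$ and $\pi/(2\sin\frac{\pi\sigma}2)$. The ratio is therefore at most $\tan\frac{\pi\sigma}2=\tau$, and
$$\|\mathcal Ev\|_2\le\tau\|\mathcal Ov\|_2 .$$

**Step 3: an approximate chain rule.** Let $\rho=\mathcal Oz-D\,\mathcal Oy$. Because $z'=Dy'$,
$$\rho(t)=\int_{\mathbb R}R(y(t),y(t+h))\operatorname{sign}(h)\,\omega(h)\,dh .$$
The same integral without the sign equals $\mathcal Ez-D\,\mathcal Ey$. Coherence extends to these integrals by Riemann sums. Hence
$$\|\rho\|_2\le C_0\tau\big(\|\mathcal Oz\|_2+2\|\mathcal Oy\|_2\big)\le C_0\tau\big(\|\rho\|_2+4\|\mathcal Oy\|_2\big). \tag{15}$$

**Step 4: regularity.** The Taylor remainders of $E$ and $G$ between $w(t)$ and $w(t+h)$ are $O_M(\min(h^2,1))$. Also $|\mathcal O\theta|\lesssim1/\sigma\lesssim_M1$. Apply $\mathcal O$ to $y=G(w)$ and to $E(w)+Uz=0$. Uniformly in $t$ and $L$, we get
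$$\mathcal Oy=\partial_1G\,\mathcal Ox+O_M(1),\qquad A\,\mathcal Ox=U\rho+O_M(1).$$
So $\|\mathcal Oy\|_2\le K\|\rho\|_2+O_M(1)$. Since $C_0\tau(1+4K)\le\frac12$, inequality (15) gives $\|\rho\|_2\lesssim_M1$. Therefore $\|\mathcal Oy\|_2+\|\mathcal Oz\|_2\lesssim_M1$.

Let $L\to\infty$ in (14). By monotone convergence, the Fourier coefficients of $v\in\{y,z\}$ satisfy $\sum_\xi|\xi|^{2+2\sigma}\|v_\xi\|^2\lesssim_M1$. As $|e^{ia}-1-ia|\le2|a|^{1+\sigma}$, Parseval's identity yields
$$\|r_y(\cdot,h)\|_2+\|r_z(\cdot,h)\|_2\lesssim_M|h|^{1+\sigma}. \tag{16}$$

**Step 5: the Jacobian error.** Let $\|\hat x-x(t)\|\le\varepsilon$, and mark quantities evaluated at $(\hat x,\theta(t))$ with a hat. From $\partial E(w)w'+Uz'=0$ and $y'=\partial G(w)w'$, we get
$$\hat A(\hat J\theta'-x')=\hat B\theta'-\hat Ax'=U(\hat Dy'-z')+O_M(\varepsilon).$$
Apply (13) with $h=\sqrt\varepsilon$ and $\|\hat y-y\|\le M\varepsilon$. This bounds $\|\hat J\theta'-x'\|$ by a measurable function of $t$ that does not depend on $\hat x$ or $\hat D$. By (16), its $L^2$ norm is $O_M(\varepsilon^{\sigma/2})$.

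Finally, restrict to $|t|\le\pi/6$. There $\theta$ covers $[-1,1]$ with $\sqrt3\le\theta'\le2$, and $x'=\partial x^\star(\theta)\theta'$. Since $\sigma\gtrsim1/(1+K)$, the theorem follows. ∎

**Proof of Theorem 2.** For $0<q<1$ and an input $\xi$, consider the cascade
$$y_0=\xi,\qquad y_{l+1}=q\big(|y_l|-(q/2)^l\big). \tag{17}$$
With finitely many layers it reads $y=W|y|+\xi e_0-\gamma$. Here $W$ is $q$ times the shift matrix, $\gamma_0=0$, and $\gamma_l=2(q/2)^l$ for $l\ge1$.

Let $\mathsf t(s)=2|s|-1$ be the tent map. For $|\xi|\le2$, induction gives $y_l=2(q/2)^l\,\mathsf t^{\circ l}(\xi/2)$. Outside a finite set of inputs, no $y_l$ vanishes and
$$y_{l+1}'=q\operatorname{sign}(y_l)\,y_l',\qquad|y_l'|=q^l. \tag{18}$$

Take $q=K/(K+1)$, $k=\lceil\log_2(4/\varepsilon)\rceil$, layers $0,\dots,k+1$, and $F(x,\theta)=W|x|+\theta e_0-\gamma-x$. Then $A=I-WD$, so $\|A^{-1}\|_{\rm op}\le K+1$ and the gain is at most $q/(1-q)=K$. The other assumptions also hold with $M=K+1$.

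Obtain $\hat x$ from $x^\star(\theta)$ by reversing the sign of coordinate $k$. This moves the point by at most $4\cdot2^{-k}\le\varepsilon$, and it reverses coordinate $k+1$ of the Jacobian estimate. As $q\ge\max(\frac12,e^{-1/K})$, the error is
$$2q^{k+1}\ge2q^4q^{\log_2(1/\varepsilon)}\ge\tfrac18\varepsilon^{2/K}.\qquad∎$$

## C Complexity proofs

**Proof of Theorem 3, upper bound.** In (4), $x^\star$ is 1-Lipschitz, and $\|x^\star(\theta)\|\le2$ for $|\theta|\le1$. By (3), Theorem 1 applies to (2) with $M\lesssim\sqrt\kappa$ and $1+K\le\sqrt\kappa$. The root-mean-square error of $J(\hat x,\theta)$ is then at most $\delta/2$ for some $\varepsilon$ with $\log(1/\varepsilon)\lesssim\sqrt\kappa\log(\kappa/\delta)$.

Accelerated projected gradient reaches distance $\varepsilon$ with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products [12], which is $O(\kappa\log(\kappa/\delta))$. The matrix $A$ has condition number $O(\kappa)$, and a product with $A$ or $A^\top$ costs one product with $H$. Conjugate gradient on the normal equations thus solves $AJ=B$ to accuracy $\delta/2$ with $O(\kappa\log(\kappa/\delta))$ products. Since $\delta\le\kappa^{-2}$, the claim follows. ∎

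**Proof of Theorem 3, lower bound.** We use the following result [14, Theorem 1].

> Let $s\ge C$ and $0<\varepsilon\le c$. Suppose a randomized algorithm, for every unit vector $b$ and every symmetric $S$ with spectrum in $[-s,-1]\cup[1,s]$, returns $v$ with $\|Sv-b\|\le\varepsilon$ with probability at least $2/3$. Then it needs $\Omega(s\log(1/\varepsilon))$ products with $S$.

Set $s=\sqrt\kappa/2$, $q=(s-1)/(s+1)$ and $\lambda=1/(2s)$. Let $k$ be the largest integer with $q^k\ge40\kappa\delta$. Since $\kappa\delta\le\sqrt\delta$ and $\kappa$ is large,
$$k\gtrsim s\log(1/\delta). \tag{19}$$
Given such $S\in\mathbb R^{n\times n}$ and $b$, let $u^\star=S^{-2}b$, so that $\|u^\star\|\le1$. We will recover $u^\star$ from one Jacobian.

**Step 1: the cascade as a quadratic program.** Let $y(\xi)$ solve (17) with layers $0,\dots,k$. Define the isometries $\iota_\pm y=(y,\pm y)/\sqrt2$, whose ranges are orthogonal. Put
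$$\widetilde W=\iota_-W\iota_+^\top+\iota_+W^\top\iota_-^\top,\qquad e=\iota_-e_0,$$
$$H_0=(I+\widetilde W)^{-1}(I-\widetilde W),\qquad g=(I+\widetilde W)^{-1}\iota_-\gamma .$$
The matrix $\widetilde W$ is symmetric with operator norm $q$, and $\widetilde We=0$. So $H_0$ is symmetric with spectrum in $[1/s,s]$, and $\|g\|\le s$.

The vector $\tilde y=\iota_-y$ satisfies $|\tilde y|=\iota_+|y|$, and hence $\tilde y=\widetilde W|\tilde y|+\xi e-\iota_-\gamma$. In terms of positive and negative parts, this reads
$$\tilde y_-=H_0\tilde y_++g-\xi e.$$
These are the KKT conditions showing that $v(\xi)=\tilde y_+$ minimizes $\frac12v^\top H_0v+(g-\xi e)^\top v$ over $v\ge0$. Moreover,
$$\iota_-^\top v(\xi)=y(\xi)/2,\qquad e^\top v(\xi)=\xi/2. \tag{20}$$

**Step 2: coupling to the linear system.** Take a free variable $u\in\mathbb R^n$ and one block $v_a\ge0$ for each $a\in\{\pm1\}^n$. With $\mathbb E_a$ denoting the uniform average, minimize
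$$\mathbb E_a\Big[\tfrac12v_a^\top H_0v_a+\big(g-(\theta+\lambda\langle a,u\rangle)e\big)^\top v_a\Big]+\frac1{2s}u^\top S^2u+\frac{\lambda^2}4\|u\|^2-\frac1sb^\top u .$$
Use the coordinates $x=(u,(2^{-n/2}v_a)_a)$. The diagonal blocks of the Hessian have spectrum in $[1/s,s+\lambda^2/2]$, and the coupling has operator norm $\lambda$. The whole spectrum thus lies in $[1/(2s),2s]$.

At the minimizer, $v_a=v(\xi_a)$ with $\xi_a=\theta+\lambda\langle a,u\rangle$. By (20), the coupling contributes $-\frac\lambda2\mathbb E_a[a\,\xi_a]=-\lambda^2u/2$ to the gradient in $u$. This cancels the gradient of $\lambda^2\|u\|^2/4$. Hence $u=u^\star$ for every $\theta$.

Multiplying the Hessian by $2s$ and dividing the linear terms by $2s$ gives an instance of (4), whose solution is the one above divided by $\kappa$. A product with its Hessian costs two products with $S$. Its other data do not depend on $S$.

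**Step 3: reading digits from the Jacobian.** Draw $\theta$ and run the Jacobian algorithm. With probability at least $3/4$ its error is at most $2\delta$. By (20), we then have estimates $\hat y_a'$ with
$$\mathbb E_a\|\hat y'_a-y'(\xi_a)\|^2\le16\kappa^2\delta^2\le q^{2k}/100 .$$
So $\|\hat y_a'-y'(\xi_a)\|<q^k$ for at least 99% of the vectors $a$. By Chebyshev's inequality, $|\xi_a|\le2$ for all but a fraction $\lambda^2\le1/100$ of them. Almost surely, no $\xi_a$ lies in the exceptional finite set of (18).

For at least 98% of the vectors $a$, (18) therefore gives the correct signs of $y_0(\xi_a),\dots,y_{k-1}(\xi_a)$. These signs select one affine branch of $\mathsf t^{\circ k}$, which locates $\xi_a$ in an interval of length $4\cdot2^{-k}$. Since $\theta$ is known, we obtain numbers $\ell_a$ such that
$$|\ell_a-\langle a,u^\star\rangle|\le\alpha:=8s\,2^{-k}\quad\text{for at least 98\% of the vectors }a.$$

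**Step 4: decoding.** Choose any $\hat u$ with the same property; one exists because $u^\star$ has it. Then $|\langle a,\hat u-u^\star\rangle|\le2\alpha$ for at least 96% of the vectors $a$.

For every $w\ne0$ we have $\mathbb E_a\langle a,w\rangle^4\le3\|w\|^4$. The Paley–Zygmund inequality then gives $\mathbb P_a(|\langle a,w\rangle|>\|w\|/2)\ge3/16$. It follows that $\|\hat u-u^\star\|\le4\alpha$, and so
$$\|S(S\hat u)-b\|\le\varepsilon:=32s^32^{-k}.$$

We have solved the linear system to accuracy $\varepsilon$, with probability at least $3/4$, using $2N(\kappa,\delta)+1$ products with $S$. By (19), $\log(1/\varepsilon)\gtrsim s\log(1/\delta)$ for large $\kappa$. The quoted theorem gives $N(\kappa,\delta)\gtrsim s^2\log(1/\delta)$, and $s^2=\kappa/4$. ∎
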